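# From assumption-based argumentation to adaptive logics: general translations and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much of assumption-based argumentation (ABA) can be expressed in adaptive logics, for countable languages. Heyninck and Straßer matched three consequence relations of ABA with three adaptive strategies. For stable and preferred semantics they required every naive set to be stable. We remove this requirement for stable semantics: a rule-by-rule translation into a sequence of two adaptive logics yields all three correspondences for every framework that has a stable set. No Borel translation into a single adaptive logic, even a lexicographic one, achieves this. For preferred semantics we give a two-step translation under a strictly weaker requirement, met by every finite framework that has a preferred set. We also show that the preferred sets of a framework can be represented by some adaptive logic and premise set iff they form a non-empty Borel set. This fails for a decidable flat framework, and hence for an infinite ASPIC⁺ theory without priorities.

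## 1 Introduction

Many nonmonotonic logics combine strict rules with assumptions that may have to be given up. They differ in how they decide which assumptions to keep. Adaptive logics (in short, ALs) [2, 17] keep as many as consistency allows. Assumption-based argumentation (in short, ABA) [3] keeps sets of assumptions that withstand attacks. Since attacks have a direction and inconsistency has none, it is not obvious how far the first approach can simulate the second.

Heyninck and Straßer [10] translated every AL in the standard format into ABA. Conversely, they matched the three consequence relations of ABA under naive semantics with the strategies of normal selections, minimal abnormality and reliability. Their Theorem 9 extends this to stable and preferred semantics under a requirement, (EX), which makes all three semantics coincide. One unanswered attack between two assumptions already violates (EX). They also asked whether full ASPIC⁺ can be translated into lexicographic ALs.

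We strengthen their Theorem 9 and show where any such strengthening has to stop. Table 1 gives an overview.

| | Stable semantics | Preferred semantics |
|---|---|---|
| Translation in [10] | under (EX) | under (EX) |
| Rule-by-rule translation into two ALs (§4) | always | under a condition (CO), strictly weaker than (EX) |
| One AL, premises chosen freely (§5) | always | iff the preferred sets form a Borel set |
| Borel translations for all frameworks (§6) | one AL does not suffice | no finite number of ALs suffices |

*Table 1: Roadmap. Frameworks are supposed to have at least one extension.*

ALs for finite abstract argumentation frameworks were given by Straßer and Šešelja [18], and Heyninck [9] returned to the translation of structured argumentation into ALs. We could not consult the text of [9]. As we recall it, it treats flat frameworks under finiteness assumptions and already combines ALs sequentially. We therefore claim no novelty for the finite flat case or for the use of combinations.

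We borrow several other ideas. Describing stable models by guessing a set, minimising its consequences and comparing the two is familiar from circumscription [14], as is fixing an atom by minimising both it and its negation [13]. Stable models and extensions are coded as branches of trees in [15, 1]. Our negative results are guided by the known complexity of ALs [11, 20] and of infinite argumentation frameworks [1, 21]. Complexity alone does not provide a translation, since three consequence relations have to be recovered from the same premises.

Sections 2 and 3 introduce the two formalisms. Section 4 contains the translations, and Sections 5 and 6 establish their limits. Section 7 applies the results to ASPIC⁺.

## 2 Adaptive Logics

All languages in this paper are countable. As in [10], a *standard* AL consists of a compact supraclassical Tarski logic $\mathbf L$, the lower limit logic, and a set $\Omega$ of formulas, the abnormalities. We write $\Omega^\neg=\{\neg B\mid B\in\Omega\}$. Classical propositional logic is denoted by $\mathbf{CL}$.

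**Definition 1.** Where $\Pi$ is a consistent premise set, $\mathsf{MCS}(\Pi,\Omega)$ is the set of all maximal $N\subseteq\Omega^\neg$ for which $\Pi\cup N$ is consistent. For inconsistent $\Pi$ it is $\{\emptyset\}$.

We use the following characterisation of the three strategies.

**Fact 1** ([2]; [10, Theorems 1–4 and 6, Lemma 3]).

1. $\Pi\vdash^\Omega_{\sf ns}B$ iff $\Pi\cup N\vdash_{\bf L}B$ for some $N\in\mathsf{MCS}(\Pi,\Omega)$.
2. $\Pi\vdash^\Omega_{\sf ma}B$ iff $\Pi\cup N\vdash_{\bf L}B$ for all $N\in\mathsf{MCS}(\Pi,\Omega)$.
3. $\Pi\vdash^\Omega_{\sf r}B$ iff $\Pi\cup\bigcap\mathsf{MCS}(\Pi,\Omega)\vdash_{\bf L}B$.

Moreover, for $\mathbf L=\mathbf{CL}$, $\Pi\vdash^\Omega_{\sf ma}B$ iff $B$ holds in all *minimally abnormal* models of $\Pi$. These are the models of $\Pi$ whose set of true abnormalities is $\subseteq$-minimal.

A *lexicographic* AL [19; 17, Ch. 5] has a finite or infinite sequence $\Omega_1,\Omega_2,\ldots$ of sets of abnormalities. Here $\mathsf{MCS}$ consists of those $N\subseteq\bigcup_i\Omega_i^\neg$ for which, for every $i$,
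$$N\cap(\Omega_1\cup\dots\cup\Omega_i)^\neg\in\mathsf{MCS}(\Pi,\Omega_1\cup\dots\cup\Omega_i).$$
These are Brewka's preferred subtheories [4]. We define the three strategies by items 1–3 of Fact 1. Unless we say "standard", the term AL includes lexicographic ALs.

There is always a *greedy* member of $\mathsf{MCS}$. Well-order the abnormalities, listing first $\Omega_1$, then the rest of $\Omega_2$, and so on. Adopt $\neg B$ whenever it is consistent with $\Pi$ together with the formulas adopted earlier. Compactness preserves consistency at limit stages.

In a *sequential combination* [17, Ch. 3], the consequences of one AL are the premises of the next. Our translations use the following case.

**Definition 2.** Where $\Omega,\Omega'$ are sets of abnormalities over $\mathbf{CL}$, let $\Pi^*=\{B\mid\Pi\vdash^\Omega_{\sf ma}B\}$. For ${\sf str}\in\{{\sf ns},{\sf ma},{\sf r}\}$, we write $\Pi\vdash^{\Omega;\Omega'}_{\sf str}B$ iff $\Pi^*\vdash^{\Omega'}_{\sf str}B$.

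## 3 Assumption-Based Argumentation

A framework $\mathbf{ABF}=((\mathcal L,\mathcal R),\Gamma,Ab,\overline{\phantom a})$ consists of a language $\mathcal L$, a set $\mathcal R$ of rules $A_1,\dots,A_n\to A$ with $n\geq0$, premises $\Gamma\subseteq\mathcal L$, a non-empty set $Ab\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L$ for each $a\in Ab$.

For $\Delta\subseteq Ab$, let $\mathrm{Th}(\Delta)$ be the closure of $\Gamma\cup\Delta$ under $\mathcal R$. The set $\Delta$ *attacks* $a$ if $\overline a\in\mathrm{Th}(\Delta)$. It attacks a set if it attacks one of its members.

**Definition 3.** A set $\Delta\subseteq Ab$ is

- *closed* if $\mathrm{Th}(\Delta)\cap Ab=\Delta$;
- *conflict-free* if there is no $a\in Ab$ with $a,\overline a\in\mathrm{Th}(\Delta)$;
- *naive* if it is closed and maximally conflict-free;
- *admissible* if it is closed, conflict-free and attacks every closed set that attacks it;
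- *preferred* if it is maximally admissible;
- *stable* if it is closed, conflict-free and attacks every member of $Ab\setminus\Delta$.

A framework is *flat* if all sets of assumptions are closed. Throughout, ${\sf sem}\in\{{\sf stb},{\sf prf}\}$, and the *extensions* ${\sf sem}(\mathbf{ABF})$ are the stable resp. preferred sets. We write

- $\mathbf{ABF}\vdash^\cup_{\sf sem}A$ if $A\in\mathrm{Th}(\Delta)$ for some extension $\Delta$;
- $\mathbf{ABF}\vdash^\cap_{\sf sem}A$ if $A\in\mathrm{Th}(\Delta)$ for all extensions $\Delta$;
- $\mathbf{ABF}\vdash^\Cap_{\sf sem}A$ if $A\in\mathrm{Th}(\bigcap{\sf sem}(\mathbf{ABF}))$.

Requirement (EX) of [10] says that every naive set attacks all assumptions outside it.

**Fact 2.**

1. $\Delta$ is stable iff it is conflict-free and contains or attacks each assumption. Equivalently, $\Delta$ is closed and $\Delta=\{a\in Ab\mid\overline a\notin\mathrm{Th}(\Delta)\}$.
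2. A closed conflict-free set $\Delta$ is admissible iff it attacks $\mathrm{Th}(W)\cap Ab$ for every finite $W\subseteq Ab$ that attacks $\Delta$.
3. Every admissible set is included in a preferred set, and every stable set is preferred.

*Proof.* Ad 1. A conflict-free set derives no assumption that it attacks. So it is closed if it attacks all outsiders. The second form restates the definition.

Ad 2. The set $\mathrm{Th}(W)\cap Ab$ is closed. Every closed attacker of $\Delta$ includes such a set for some finite attacker $W$.

Ad 3. Derivations are finite, so the union of a non-empty chain of admissible sets is admissible, and Zorn's lemma applies. An attacker of a stable set $\Delta$ is not included in $\Delta$, and is therefore attacked by $\Delta$. No proper superset of $\Delta$ is conflict-free. ∎

Next we fix what a translation has to achieve.

**Definition 4.** Consider an AL, a premise set $\Pi$, and a map $q$ from $\mathcal L$ to formulas. They *represent* $\mathbf{ABF}$ under ${\sf sem}$ if
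$$\bigl\{\{A\in\mathcal L\mid\Pi\cup N\vdash_{\bf L}q(A)\}\bigm|N\in\mathsf{MCS}\bigr\}=\{\mathrm{Th}(\Delta)\mid\Delta\in{\sf sem}(\mathbf{ABF})\}.$$
They are *adequate* if, in addition, for all $A\in\mathcal L$:

- **(T1)** $\mathbf{ABF}\vdash^\cup_{\sf sem}A$ iff $\Pi\vdash_{\sf ns}q(A)$;
- **(T2)** $\mathbf{ABF}\vdash^\cap_{\sf sem}A$ iff $\Pi\vdash_{\sf ma}q(A)$;
- **(T3)** $\mathbf{ABF}\vdash^\Cap_{\sf sem}A$ iff $\Pi\vdash_{\sf r}q(A)$.

For a sequential combination, these notions refer to the last AL and the premises it receives.

(T1)–(T3) are the three equivalences of [10, Theorems 8 and 9]. In all our positive results $q$ is the identity. By Fact 1, representation implies (T1) and (T2). These two cannot both hold for a framework without extensions, because every ${\sf ma}$-consequence is an ${\sf ns}$-consequence.

## 4 Translating Assumption-Based Argumentation to Two Adaptive Logics

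The two ALs divide the work as follows. The first finds out which finite commitments can be completed to an extension. The second assembles such commitments into maximal sets.

We treat the sentences of $\mathcal L$ as atoms of $\mathbf{CL}$ and put
$$H=\Gamma\cup\{A_1\wedge\dots\wedge A_n\supset A\mid A_1,\dots,A_n\to A\in\mathcal R\}.$$
For $X\subseteq Ab$, the least model of $H\cup X$ makes exactly the sentences in $\mathrm{Th}(X)$ true.

Given a label $t$, let $H^t$ result from $H$ by replacing each $A\in\mathcal L$ with a new atom $A^t$. In particular, $\overline a^{\,t}$ is the copy of $\overline a$. The labels are $0$, the assumptions, and the finite sets $W\subseteq Ab$, all regarded as distinct.

**Definition 5** (Building blocks). Let $t\in\{0\}\cup Ab$. With $a,b$ ranging over $Ab$ and $W$ over its finite subsets, put
$$\begin{aligned}
G^t&=H^t\cup\{i^t_a\supset a^t\},\\
D&=\textstyle\bigcup_W\bigl(H^W\cup\{a^W\mid a\in W\}\bigr),\\
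C&=\{(b^W\wedge\overline b^{\,0})\supset c_W\},\\
\mathit{Stb}^t&=\{f_t\supset(a^t\supset i^t_a),\ \ f_t\supset(i^t_a\equiv\neg\overline a^{\,t})\},\\
\mathit{Adm}&=\{f_0\supset(a^0\supset i^0_a),\ \ f_0\supset\neg(i^0_a\wedge\overline a^{\,0}),\ \ f_0\supset((i^0_a\wedge\overline a^{\,W})\supset c_W)\}.
\end{aligned}$$
The new atoms $i^t_a$ are *inputs*, the atoms $A^t,A^W,c_W$ are *computed*, and the atoms $f_t$ are *flags*.

Each translation also has new atoms $e$, called *selectors*. In each case:

- $\Omega$ consists of the inputs, the negated inputs and the computed atoms of the blocks used;
- $\Omega'$ consists of the negated selectors.

We identify $\neg\neg e$ with $e$ and write $e_X=\{e_x\mid x\in X\}$.

**Definition 6** (Direct translation). Take a selector $e_a$ for each $a\in Ab$. Let
$$\begin{aligned}
\mathit{Sel}&=H\cup\{e_a\supset(a\wedge f_0\wedge i^0_a)\mid a\in Ab\},\\
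\Pi_{\sf stb}&=G^0\cup\mathit{Stb}^0\cup\mathit{Sel},\\
\Pi_{\sf prf}&=G^0\cup D\cup C\cup\mathit{Adm}\cup\mathit{Sel}.
\end{aligned}$$

With infinitely many assumptions, a maximal set of commitments may postpone a necessary attack forever. The second translation prevents this by settling the assumptions one at a time.

**Definition 7** (Tree translation). Let $Ab=\{a_0,a_1,\dots\}$ be infinite. A *node* is a finite, possibly empty, sequence $s=(W_0,\dots,W_{m-1})$ of finite subsets of $Ab$. Put $U_s=\bigcup_{j<m}W_j$. Nodes are ordered by the initial segment relation.

Take a selector $e_s$ for each node. The set $\Pi_\infty$ consists of $H$, $D$, the blocks $G^t$ and $\mathit{Stb}^t$ for all $t\in\{0\}\cup Ab$, and the following formulas:

- **(P1)** $\neg(e_s\wedge e_{s'})$, for incomparable $s,s'$;
- **(P2)** $e_s\supset f_0$, and $e_s\supset(b\wedge i^0_b)$ for each $b\in U_s$;
- **(P3)** $e_s\supset\overline{a_j}^{\,W_j}$, where $s=(W_0,\dots,W_{m-1})$, $j<m$ and $a_j\notin W_j$;
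- **(P4)** $\neg a\supset(f_a\wedge\neg i^a_a)$, for each $a\in Ab$.

Both translations proceed rule by rule. Each rule and each member of $\Gamma$ contributes only its own copies, one for each label in use. The remaining premises, as well as $\Omega$ and $\Omega'$, do not depend on $\Gamma$ or $\mathcal R$.

The main results of this section, proved below, are the following.

**Theorem 1.** *Let $\mathbf{ABF}$ have a stable set. Put $\Pi=\Pi_{\sf stb}$ if $Ab$ is finite, and $\Pi=\Pi_\infty$ otherwise. Then the translation is adequate under ${\sf stb}$. In particular, for all $A\in\mathcal L$:*

1. $\mathbf{ABF}\vdash^\cup_{\sf stb}A$ *iff* $\Pi\vdash^{\Omega;\Omega'}_{\sf ns}A$;
2. $\mathbf{ABF}\vdash^\cap_{\sf stb}A$ *iff* $\Pi\vdash^{\Omega;\Omega'}_{\sf ma}A$;
3. $\mathbf{ABF}\vdash^\Cap_{\sf stb}A$ *iff* $\Pi\vdash^{\Omega;\Omega'}_{\sf r}A$.

Given ${\sf sem}$, call $X\subseteq Ab$ *covered* if it is included in an extension, and *finitely covered* if all its finite subsets are covered. Consider the compactness condition

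> **(CO)** Every finitely covered set of assumptions is covered.

**Theorem 2.** *Let ${\sf sem}(\mathbf{ABF})\neq\emptyset$.*

1. *The translation $\Pi_{\sf sem}$ is adequate under ${\sf sem}$ iff (CO) holds.*
2. *(CO) holds in each of the following cases: $Ab$ is finite; (EX) holds; the framework is flat and each assumption has only finitely many minimal attackers.*

**Example 1.** Let $Ab=\{a,b\}$ and $\Gamma=\emptyset$, with distinct new sentences as contraries and the single rule $a\to\overline b$. Both $\{a\}$ and $\{b\}$ are naive, but only $\{a\}$ is stable or preferred. So (EX) fails while (CO) holds. The first AL derives $\neg e_b$. The second then adopts $e_a$ and derives $a$.

We begin by analysing the first AL. Given a valuation, let $I_t=\{a\mid i^t_a\text{ is true}\}$. Call the valuation *exact* if the computed atoms of the blocks used have the following values:

- $A^t$ is true iff $A\in\mathrm{Th}(I_t)$;
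- $A^W$ is true iff $A\in\mathrm{Th}(W)$;
- $c_W$ is true iff $I_0$ attacks $\mathrm{Th}(W)\cap Ab$.

**Lemma 1.** *Let $\Pi\in\{\Pi_{\sf stb},\Pi_{\sf prf},\Pi_\infty\}$.*

1. *The minimally abnormal models of $\Pi$ with respect to $\Omega$ are its exact models.*
2. *An exact valuation satisfies $\mathit{Stb}^t$ iff $f_t$ is false or $I_t$ is stable. It satisfies $\mathit{Adm}$ iff $f_0$ is false or $I_0$ is admissible.*

*Proof.* Ad 1. Models with different inputs verify incomparable sets of abnormalities. The blocks $G^t,D,C$ consist of definite clauses, and for fixed inputs the exact values form their least model. Hence every exact model is minimally abnormal.

Conversely, every choice of inputs occurs in an exact model of $\Pi$: make all sentences of $\mathcal L$ true, and all flags and selectors false. This model is strictly less abnormal than any inexact model with the same inputs.

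Ad 2. With the flag true, the formulas express the conditions of Fact 2.1 and Fact 2.2, respectively. ∎

Thus $\Pi^*$ is the set of formulas true in all exact models of $\Pi$. By the compactness of $\mathbf{CL}$ we obtain:

**Fact 3.** Let $E$ be a set of selectors. Then $\Pi^*\cup E$ is consistent iff each finite subset of $E$ holds in some exact model of $\Pi$. Furthermore, $\Pi^*\cup E\vdash_{\bf CL}A$ iff there is a finite $E'\subseteq E$ such that $A$ holds in all exact models of $\Pi$ that satisfy $E'$.

**Lemma 2.** *Let ${\sf sem}(\mathbf{ABF})\ne\emptyset$ and $X\subseteq Ab$. Then $\Pi_{\sf sem}^*\cup e_X$ is consistent iff $X$ is finitely covered. In that case its set of $\mathbf{CL}$-consequences in $\mathcal L$ is $\mathrm{Th}(X)$.*

*Proof.* By Fact 3 and the finiteness of derivations, we may suppose that $X$ is finite.

Let an exact model satisfy $e_X$. By $\mathit{Sel}$ it verifies $\mathrm{Th}(X)$. If $X\neq\emptyset$, then $f_0$ is true and $X\subseteq I_0$. So $X$ is covered, by Lemma 1.2 and Fact 2.3. The empty set is covered by hypothesis.

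Conversely, let $X\subseteq\Delta\in{\sf sem}(\mathbf{ABF})$. Take the exact valuation in which $I_0=\Delta$, the flag $f_0$ is true, the true selectors are those in $e_X$, and the true sentences are those in $\mathrm{Th}(X)$. It is a model of $\Pi_{\sf sem}\cup e_X$ that falsifies every sentence outside $\mathrm{Th}(X)$. ∎

*Proof of Theorem 2.* Ad 1. By Lemma 2, $\mathsf{MCS}(\Pi^*_{\sf sem},\Omega')$ consists of the sets $e_X$ with $X$ maximal among the finitely covered sets. Extensions are pairwise incomparable, so under (CO) these $X$ are exactly the extensions. Lemma 2 now gives representation. Applied to $X=\bigcap{\sf sem}(\mathbf{ABF})$, it gives (T3).

Conversely, suppose the translation is adequate and $X$ is finitely covered. By Zorn's lemma, $X$ is included in a maximal finitely covered set $X'$. By representation and Lemma 2, $\mathrm{Th}(X')=\mathrm{Th}(\Delta)$ for some extension $\Delta$. Since $\Delta$ is closed, $X\subseteq\Delta$.

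Ad 2. The first case is trivial.

Suppose (EX). A finitely covered set is conflict-free, and so is included in a maximal conflict-free set $\Delta$. Since $\mathrm{Th}(\mathrm{Th}(\Delta)\cap Ab)=\mathrm{Th}(\Delta)$, maximality makes $\Delta$ closed. Hence $\Delta$ is naive, stable by (EX), and preferred by Fact 2.3.

In the last case, whether $\Delta$ attacks a given assumption depends on the membership in $\Delta$ of finitely many assumptions. Also, $\mathrm{Th}(W)\cap Ab=W$. By Fact 2, stability and admissibility are therefore each expressed by a set of propositional formulas over the statements "$a\in\Delta$". Propositional compactness and Fact 2.3 give (CO). ∎

We turn to the tree translation, supposing that $Ab$ is infinite and that a stable set exists. Call $s=(W_0,\dots,W_{m-1})$ *viable* if each $W_j$ contains or attacks $a_j$, and $U_s$ is included in a stable set. For a set $X$ of nodes, put $U_X=\bigcup_{s\in X}U_s$. Let $\Delta_\cap=\bigcap{\sf stb}(\mathbf{ABF})$.

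**Lemma 3.** *The stable sets are exactly the sets $U_X$ where $X$ is a maximal chain of viable nodes.*

*Proof.* For a stable set $\Delta$, let $W_j^\Delta=\{a_j\}$ if $a_j\in\Delta$. Otherwise let $W_j^\Delta$ be a finite subset of $\Delta$ that attacks $a_j$. The finite initial segments of $(W_0^\Delta,W_1^\Delta,\dots)$ form a maximal chain $X$ of viable nodes, and $U_X=\Delta$.

Conversely, let $X$ be a maximal chain of viable nodes. The empty node is viable. A viable node $s$ of length $m$ remains viable if we append $W_m^\Delta$ for a stable $\Delta\supseteq U_s$. So $X$ has nodes of unbounded length, and $U_X$ contains or attacks every assumption. Each finite subset of $U_X$ is included in a stable set, so $U_X$ is conflict-free. By Fact 2.1 it is stable. ∎

**Lemma 4.** *Where $X$ is a set of nodes, $\Pi_\infty^*\cup e_X$ is consistent iff $X$ is a chain of viable nodes. In that case its set of $\mathbf{CL}$-consequences in $\mathcal L$ is $\mathrm{Th}(\Delta_\cap\cup U_X)$.*

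*Proof.* Again we may suppose that $X$ is finite.

Let an exact model satisfy $e_X$. By (P1), $X$ is a chain. Let $s\in X$. By (P2) and Lemma 1.2, $I_0$ is a stable set that includes $U_s$. By (P3) and exactness, each entry $W_j$ of $s$ contains or attacks $a_j$. So $s$ is viable.

If an assumption $a$ is false in this model, then by (P4) and Lemma 1.2, $I_a$ is a stable set that omits $a$. Hence the model verifies $\Delta_\cap$. By (P2) and $H$ it verifies $\mathrm{Th}(\Delta_\cap\cup U_X)$.

Conversely, let $X$ be a finite chain of viable nodes. Choose a stable set $I_0\supseteq U_X$. For each $a\in Ab$ choose a stable set $I_a$, with $a\notin I_a$ if $a\notin\Delta_\cap$. Take the exact valuation with these inputs in which all flags are true, the true selectors are those in $e_X$, and the true sentences are those in $\mathrm{Th}(\Delta_\cap\cup U_X)$.

This valuation satisfies $H$ and all the blocks. It satisfies (P1)–(P3) by the choice of $X$ and $I_0$. It satisfies (P4) because every false assumption lies outside $\Delta_\cap$. So it is an exact model of $\Pi_\infty\cup e_X$ that falsifies all other sentences. ∎

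*Proof of Theorem 1.* For finite $Ab$, apply Theorem 2. Otherwise, by Lemma 4, $\mathsf{MCS}(\Pi_\infty^*,\Omega')$ consists of the sets $e_X$ with $X$ a maximal chain of viable nodes. By Lemmas 3 and 4, their sets of consequences in $\mathcal L$ are exactly the sets $\mathrm{Th}(\Delta_\cap\cup\Delta)=\mathrm{Th}(\Delta)$ with $\Delta$ stable. This is representation, and items 1 and 2 follow.

Ad 3. Let $X_0$ be the intersection of all maximal chains of viable nodes. By Lemma 3, $U_{X_0}\subseteq\Delta_\cap$. By Lemma 4, the consequences of $\Pi_\infty^*\cup e_{X_0}$ in $\mathcal L$ form the set $\mathrm{Th}(\Delta_\cap)$. Now apply Fact 1.3. ∎

Two variants are worth recording. A framework is *finite* if $\mathcal L$ and $\mathcal R$ are finite. In that case $\Pi_{\sf stb}$ has linearly many occurrences of atoms, whereas $\Pi_{\sf prf}$ is exponentially large.

**Corollary 1.**

1. *For every framework, (T2) under ${\sf stb}$ is achieved by a rule-by-rule translation into one standard AL.*
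2. *For finite frameworks with a preferred set, flat or not, a translation into two standard ALs that is adequate under ${\sf prf}$ can be computed in polynomial time.*

*Proof.* Ad 1. Use
$$G^0\cup\mathit{Stb}^0\cup\{\neg A\supset(f_0\wedge\neg A^0)\mid A\in\mathcal L\}$$
with the abnormalities $\Omega$. The proof of Lemma 1 applies unchanged. If $A$ is false in an exact model, then $I_0$ is stable and $A\notin\mathrm{Th}(I_0)$. Conversely, each stable $\Delta$ yields an exact model in which $I_0=\Delta$, $f_0$ is true, and the true sentences are those in $\mathrm{Th}(\Delta)$.

Ad 2. By Fact 2.2, non-admissibility is in NP. The Cook–Levin construction therefore gives, in polynomial time, a formula $\beta$ over the inputs $i_a^0$ and new auxiliary atoms that is satisfiable for given inputs iff $I_0$ is not admissible. With a new atom $w$, use the premises $\{w\vee\beta,\ f_0\supset w\}\cup\mathit{Sel}$. Let $\Omega$ consist of $w$, the inputs and their negations, and keep $\Omega'$.

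If $I_0$ is admissible, all models with these inputs verify $w$ and are minimally abnormal. Otherwise some model with these inputs falsifies $w$, so the minimally abnormal ones falsify $w$ and $f_0$. The proofs of Lemma 2 and Theorem 2 now apply with "minimally abnormal" in place of "exact". ∎

## 5 Representing Frameworks in One Adaptive Logic

We now allow the AL and its premises to depend on the framework in any way whatsoever. The question becomes which frameworks can be represented at all.

We identify the power set of a countably infinite set with Cantor space $2^\omega$. Families of subsets of a finite set are trivially Borel.

**Theorem 3.** *For every framework and ${\sf sem}\in\{{\sf stb},{\sf prf}\}$, the following are equivalent.*

1. *Some AL, standard or lexicographic, and some premise set represent $\mathbf{ABF}$ under ${\sf sem}$.*
2. *Some standard AL over $\mathbf{CL}$ and some premise set are adequate for $\mathbf{ABF}$ under ${\sf sem}$.*
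3. *${\sf sem}(\mathbf{ABF})$ is non-empty and Borel.*

*The set ${\sf stb}(\mathbf{ABF})$ is always Borel. There is a flat framework with decidable components for which ${\sf prf}(\mathbf{ABF})$ is not Borel.*

Item 1 also covers sequential combinations, since their last step is an AL applied to a premise set.

We need some classical descriptive set theory. A *tree* is a set of finite sequences closed under initial segments. A *branch* is an infinite sequence all of whose finite initial segments belong to the tree. For a tree $T$ on $2\times\omega$, let $p[T]\subseteq2^\omega$ be the set of first components of its branches.

**Fact 4** (see [12, §§14, 25, 27, 35, 37]).

1. Borel images of Borel sets are analytic. Every non-empty analytic set is a continuous image of $\omega^\omega$. A set is Borel iff it is analytic and coanalytic. The coanalytic sets are closed under countable unions.
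2. There is a decidable tree $T$ on $2\times\omega$ for which $p[T]$ is not Borel.
3. For coanalytic $P\subseteq2^\omega$ there is a continuous map $z\mapsto T(z)$ into trees on $\omega$ such that $z\in P$ iff $T(z)$ has no branch. There are two disjoint coanalytic subsets of $2^\omega$ that no Borel set separates.
4. The class $\boldsymbol\Sigma^1_2$ contains the analytic and coanalytic sets. It is closed under countable unions and intersections, continuous preimages and projections. Some $\boldsymbol\Pi^1_2$ set $Q\subseteq2^\omega$ is not $\boldsymbol\Sigma^1_2$. For every $\boldsymbol\Pi^1_2$ set $Q$ there is a continuous map $z\mapsto T(z)$ into trees on $2\times\omega$ such that $z\in Q$ iff $p[T(z)]=2^\omega$.

In the frameworks constructed from now on, every assumption has its own new sentence as contrary. We write $u\rightsquigarrow v$ for the rule $u\to\overline v$.

**Definition 8.** Let $T$ be a tree on $2\times\omega$. The flat framework $\mathbf F_T$ has assumptions $p_{n,j}$ for $n\in\omega$ and $j\in\{0,1\}$, and assumptions $b_s,k_s$ for $s\in(2\times\omega)^{<\omega}$. Its premises are $\Gamma_T=\{\overline{b_s}\mid s\notin T\}$. Its rules, which do not depend on $T$, are:

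- $p_{n,j}\rightsquigarrow p_{n,1-j}$;
- $p_{n,1-j}\rightsquigarrow b_s$, whenever $s(n)$ has first component $j$;
- $k_s\rightsquigarrow k_s$ and $k_s\rightsquigarrow b_s$;
- $b_{s'}\rightsquigarrow k_s$, whenever $s'$ extends $s$ by one entry.

For $x\in2^\omega$, let $P_x=\{p_{n,x(n)}\mid n\in\omega\}$ and
$$E_x=P_x\cup\{b_s\mid s\text{ is an initial segment of a branch of }T\text{ with first component }x\}.$$

**Lemma 5.** ${\sf prf}(\mathbf F_T)=\{E_x\mid x\in2^\omega\}$.

*Proof.* Each $E_x$ is conflict-free. Any attacker of $E_x$ contains some $p_{n,1-x(n)}$, or some $k_s$ with $b_s\in E_x$. In both cases $E_x$ attacks that assumption. So $E_x$ is admissible.

Let $\Delta$ be admissible. It contains no $k_s$, and there is an $x$ such that all $p_{n,j}\in\Delta$ belong to $P_x$. Suppose $b_s\in\Delta$. Then $s\in T$, since $\Delta$ is conflict-free. If $s(n)$ has first component $j$, then $\Delta$ must attack $\{p_{n,1-j}\}$, so $p_{n,j}\in\Delta$ and $j=x(n)$. Moreover, $\Delta$ must attack $\{k_s\}$, so $b_{s'}\in\Delta$ for some $s'$ extending $s$ by one entry. Iterating, we get a branch of $T$ through $s$ with first component $x$. Hence $\Delta\subseteq E_x$.

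The sets $E_x$ are pairwise incomparable, so they are exactly the maximal admissible sets. ∎

*Proof of Theorem 3.* The condition $A\in\mathrm{Th}(\Delta)$ is open in $\Delta$. By Fact 2, the stable sets and the admissible sets therefore form Borel sets. Having an admissible proper superset is an analytic condition, so ${\sf prf}(\mathbf{ABF})$ is coanalytic.

The implication from 2 to 1 is trivial.

From 1 to 3. By compactness, consistency of $\Pi\cup N$ is a closed condition on $N$. Maximality at each level can be tested by adding one formula at a time. So $\mathsf{MCS}$ is Borel, and it is non-empty. The map
$$N\mapsto\{a\in Ab\mid\Pi\cup N\vdash_{\bf L}q(a)\}$$
is Borel, again by compactness. Every extension $\Delta$ satisfies $\mathrm{Th}(\Delta)\cap Ab=\Delta$, so the image of $\mathsf{MCS}$ is ${\sf sem}(\mathbf{ABF})$. This set is thus non-empty and analytic. Being also coanalytic, it is Borel.

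From 3 to 2. Let $h$ map $\omega^\omega$ continuously onto ${\sf sem}(\mathbf{ABF})$. For $s\in\omega^{<\omega}$, put $\Delta_s=\bigcap\{h(y)\mid y\text{ extends }s\}$. Take new atoms $e_s$, the abnormalities $\neg e_s$, and the premises
$$\Pi=H\cup\{\neg(e_s\wedge e_{s'})\mid s,s'\text{ incomparable}\}\cup\{e_s\supset a\mid a\in\Delta_s\}.$$
The set $\Pi\cup e_X$ is consistent iff $X$ is a chain. In that case its least model shows that its consequences in $\mathcal L$ form the set $\mathrm{Th}(\bigcup_{s\in X}\Delta_s)$.

The maximal chains are the sets of initial segments of the sequences $y\in\omega^\omega$. For such a chain, $\bigcup_{s\in X}\Delta_s=h(y)$ by continuity. This gives representation. Only the empty sequence $\langle\rangle$ belongs to all maximal chains, and $\Delta_{\langle\rangle}=\bigcap{\sf sem}(\mathbf{ABF})$. This gives (T3).

Finally, take $T$ as in Fact 4.2. By Lemma 5, $P_x\in{\sf prf}(\mathbf F_T)$ iff $x\notin p[T]$. Since $x\mapsto P_x$ is continuous, ${\sf prf}(\mathbf F_T)$ is not Borel. ∎

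## 6 The Number of Adaptive Logics Needed

The premises in the last proof were defined from the extensions, whereas those in Section 4 are read off the rules. We show that, for translations of the latter kind, the second AL cannot be dispensed with. The results of this section concern consequence relations alone and do not presuppose representation.

**Definition 9.** A *rule system* is a framework in which $\Gamma$ is left open. A *$k$-step Borel translation* of a rule system consists of

- a sequential combination of $k$ ALs, with fixed strategies for the first $k-1$;
- a map $q$ from $\mathcal L$ to formulas;
- a Borel map $\Gamma\mapsto\Pi(\Gamma)$ that provides the premises of the first AL.

The ALs and $q$ may depend arbitrarily on the rule system, but not on $\Gamma$.

Every translation that treats the members of $\Gamma$ one by one is Borel. This includes the translation of ABA into ALs in [10], and Definitions 6 and 7.

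**Theorem 4.**

1. *There is a rule system for which no one-step Borel translation satisfies both (T1) and (T2) under ${\sf stb}$ on all its flat frameworks that have a stable set. If the AL is standard, neither (T1) alone nor (T3) alone can be satisfied on all these frameworks.*
2. *There is a rule system for which no $k$-step Borel translation, for any finite $k$, satisfies (T2) under ${\sf prf}$ on all its flat frameworks. The same holds for (T3).*
3. *Unless the polynomial hierarchy collapses, no polynomial-time translation into one AL over $\mathbf{CL}$, with premises and abnormalities listed explicitly, satisfies (T2) under ${\sf prf}$ for all finite frameworks that have a preferred set.*

*Proof.* Ad 1. Take assumptions $b_s$ for $s\in\omega^{<\omega}$ and $k_n$ for $n\in\omega$, with the rules

- $b_s\rightsquigarrow b_{s'}$, for incomparable $s,s'$;
- $b_s\rightsquigarrow k_n$, for $s$ of length $n$;
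- $k_n\rightsquigarrow k_n$.

For a tree $T$ on $\omega$, let $\Gamma_T=\{\overline{b_s}\mid s\notin T\}$. A stable set contains no $k_n$, so it contains some $b_s$ with $s$ of each length. Being conflict-free, it consists of the $b_s$ along one branch of $T$. Conversely, every branch gives a stable set.

By Fact 4.3, choose disjoint coanalytic sets $Q_0,Q_1$ that no Borel set separates, and corresponding continuous maps $T_0,T_1$. Let
$$T(z)=\{\langle\rangle\}\cup\{\langle j\rangle^\frown s\mid j\in\{0,1\},\ s\in T_j(z)\}.$$
Since $Q_0\cap Q_1=\emptyset$, every $T(z)$ has a branch. Put $g=b_{\langle1\rangle}$. All stable sets contain $g$ if $z\in Q_0$, and none does if $z\in Q_1$. So each of the three consequence relations yields $g$ for $z\in Q_0$ and does not yield it for $z\in Q_1$.

Given a one-step Borel translation, let $\Pi_z=\Pi(\Gamma_{T(z)})$. Fix a well-order as in Section 2, and let $N_z$ be the greedy member of $\mathsf{MCS}$ for $\Pi_z$. A set of formulas is consistent iff it includes none of the countably many finite inconsistent sets. By induction along the well-order, each set $\{z\mid\neg B\in N_z\}$ is therefore Borel. Hence so is
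$$Z=\{z\mid\Pi_z\cup N_z\vdash_{\bf L}q(g)\}.$$
Now (T2) implies $Q_0\subseteq Z$, and (T1) implies $Z\cap Q_1=\emptyset$. This contradicts the choice of $Q_0,Q_1$.

Suppose next that the AL is standard. Let $F$ range over the finite subsets of $\Omega^\neg$. For consistent $\Pi$, compactness gives the following.

- $\Pi\vdash_{\sf ns}B$ iff $\Pi\cup F$ is consistent and entails $B$ for some $F$.
- For $B\in\Omega$, $\neg B\in\bigcap\mathsf{MCS}(\Pi,\Omega)$ iff $\Pi\cup F\cup\{\neg B\}$ is consistent whenever $\Pi\cup F$ is.

An inconsistent $\Pi$ yields every formula. So $\{z\mid\Pi_z\vdash_{\sf str}q(g)\}$ is Borel for ${\sf str}\in\{{\sf ns},{\sf r}\}$. Under (T1) resp. (T3), this set would separate $Q_0$ from $Q_1$.

Ad 2. For any AL, the relation "$N\in\mathsf{MCS}$ for the premises $\Pi$" is Borel in $(\Pi,N)$, by the argument in the proof of Theorem 3. So $\{\Pi\mid\Pi\vdash_{\sf str}B\}$ is analytic for ${\sf ns}$ and coanalytic for ${\sf ma}$. It is also coanalytic for ${\sf r}$, since $\Pi\vdash_{\sf r}B$ iff some finite $F$ with $\Pi\cup F\vdash_{\bf L}B$ is included in all $N\in\mathsf{MCS}$.

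Call a map $\Gamma\mapsto\Pi(\Gamma)$ *tame* if, for every $B$, both $\{\Gamma\mid B\in\Pi(\Gamma)\}$ and its complement are $\boldsymbol\Sigma^1_2$. Borel maps are tame, and the graph of a tame map is $\boldsymbol\Sigma^1_2$. We have
$$\Pi(\Gamma)\vdash_{\sf str}B\quad\text{iff}\quad\exists\Pi'\,\bigl(\Pi'=\Pi(\Gamma)\text{ and }\Pi'\vdash_{\sf str}B\bigr),$$
and likewise for $\nvdash_{\sf str}$. So applying an AL preserves tameness. After any finite number of steps, the set of those $\Gamma$ that yield a given formula is thus $\boldsymbol\Sigma^1_2$.

Now use the rule system of Definition 8. Take a $\boldsymbol\Pi^1_2$ set $Q$ that is not $\boldsymbol\Sigma^1_2$, and $z\mapsto T(z)$ as in Fact 4.4. By Lemma 5,
$$z\in Q\quad\text{iff}\quad\mathbf F_{T(z)}\vdash^\cap_{\sf prf}b_{\langle\rangle}\quad\text{iff}\quad\mathbf F_{T(z)}\vdash^\Cap_{\sf prf}b_{\langle\rangle}.$$
Since $z\mapsto\Gamma_{T(z)}$ is continuous, (T2) or (T3) would make $Q$ a $\boldsymbol\Sigma^1_2$ set.

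Ad 3. For finite data over $\mathbf{CL}$, ${\sf ma}$-consequence is in $\Pi^p_2$. To refute it, guess $N$ and check with an NP oracle that $N\in\mathsf{MCS}$ and that the conclusion does not follow. On the other hand, sceptical preferred reasoning in non-flat ABA is known to reach the third level of the polynomial hierarchy [6, 5]. We give a reduction in which a preferred set always exists.

Consider the $\Pi_3^p$-complete problem whether $\forall X\exists Y\forall Z\,\neg\psi$ holds, where $\psi$ is a conjunction of clauses $C_1,\dots,C_m$. The assumptions are $g$, $k$ and all literals over $X\cup Y\cup Z$. Let $\Gamma=\{\overline k\}$. Writing $\ell'$ for the literal complementary to $\ell$, take the rules

- $\ell\rightsquigarrow\ell'$, for literals over $X\cup Y$;
- $\ell\to g$, for literals over $Y$;
- $\ell\rightsquigarrow\ell$ and $\ell,\ell'\to k$, for literals over $Z$;
- $\ell\to d_j$ for $\ell\in C_j$, and $d_1,\dots,d_m\to\overline g$, where the $d_j$ are new sentences.

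View assignments as sets of literals. Call an assignment $\alpha$ to $X\cup Y$ *good* if no assignment to $Z$ extends it to a model of $\psi$.

An admissible set contains neither $k$, nor a literal over $Z$, nor two complementary literals. The admissible sets without $g$ are exactly the consistent sets of literals over $X$. In particular, $\emptyset$ is admissible.

If $\alpha$ is good, then $\alpha\cup\{g\}$ is admissible. Indeed, it is closed and conflict-free, and it defends its literals. A closed attacker of $g$ meets all clauses. As $\alpha$ is good, this attacker contains the complement of a literal in $\alpha$, or else two complementary literals over $Z$ and hence $k$. Either way it is attacked.

Conversely, let $\Delta$ be admissible with $g\in\Delta$, and let $\alpha$ be an assignment to $X\cup Y$ that includes the literals in $\Delta$. If $\alpha\cup\gamma$ satisfied $\psi$ for an assignment $\gamma$ to $Z$, then $\alpha\cup\gamma\cup\{g\}$ would be a closed attacker that $\Delta$ does not attack. So $\alpha$ is good.

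Thus the preferred sets without $g$ are exactly the assignments to $X$ that have no good extension. Hence $g$ belongs to all preferred sets iff the quantified formula is true. A translation as in item 3 would give $\Pi^p_3\subseteq\Pi^p_2$. ∎

## 7 Translating ASPIC⁺ to Adaptive Logic

An ASPIC⁺ theory [16], with or without priorities, determines a set of arguments, their conclusions and a defeat relation. Its extensions are given by Dung's semantics [7] for the defeat relation. Definition 4 carries over if $\mathrm{Th}(\Delta)$ is read as the set of conclusions of the arguments in $\Delta$.

**Corollary 2.**

1. *Every ASPIC⁺ theory with countably many arguments and a stable extension has a translation into two standard ALs that is adequate under ${\sf stb}$, whatever its priorities. The translation is read off the arguments and defeats. For (T2) alone, one standard AL suffices and no stable extension need exist.*
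2. *There is a countable ASPIC⁺ theory, without priorities or defeasible rules, that no lexicographic AL represents under ${\sf prf}$.*

*Proof.* Ad 1. Take the arguments as new assumptions. Add the rule $u\rightsquigarrow v$ whenever $u$ defeats $v$, and the rule $u\to\mathrm{conc}(u)$ for each argument $u$. This framework is flat, and its stable sets are the stable extensions. The sentences of the original language in $\mathrm{Th}(\Delta)$ are the conclusions of $\Delta$. Apply Theorem 1 and Corollary 1.1.

Ad 2. Take $T$ as in Fact 4.2. Read $\mathbf F_T$ as an ASPIC⁺ theory with axioms $\Gamma_T$, attackable premises $Ab$ and strict rules $\mathcal R$. Since $\mathbf F_T$ is flat, the preferred extensions of this theory are exactly the sets of all arguments built from $\Gamma_T\cup\Delta$, for $\Delta\in{\sf prf}(\mathbf F_T)$ ([8, 16]; see also [10, Theorem 7]). Their sets of conclusions are the sets $\mathrm{Th}(\Delta)$. Apply Theorem 3. ∎

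## 8 Conclusion

Under stable semantics, the correspondence of [10] between three forms of argumentative consequence and three adaptive strategies holds for every framework that has an extension. The price is a second AL, and for Borel translations this price cannot be avoided, even by lexicographic priorities.

Under preferred semantics, the explicit translation covers all frameworks that have an extension and satisfy (CO). For finite frameworks it has a polynomial-time variant. Representability in general is characterised by the Borel condition of Theorem 3. The question in [10] whether full ASPIC⁺ can be translated into lexicographic ALs therefore has a negative answer for infinite theories under preferred semantics, with translations understood as in Definition 4 or Definition 9.

The construction in Theorem 3 is not effective. It remains open which natural classes of frameworks violating (CO), apart from those whose preferred sets are all stable, admit rule-by-rule translations under preferred semantics.
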